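# Least-squares reconstruction of nonlinearly encrypted signals: a rigorous solution, and the limits of the full replica symmetry breaking prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a high-dimensional sphere is encrypted by $\mu N$ independent isotropic Gaussian fields, corrupted by noise, and reconstructed by least squares. Using replicas, Fyodorov predicted a variational principle for the overlap between signal and estimator, and an explicit solution of it. We prove the variational principle for every smooth covariance and every redundancy $\mu>0$. For $\mu>1$ we show that the predicted explicit solution is always an upper bound, and that it can be too large by an unbounded factor. For linear-quadratic encryptions we determine the limiting overlap at every noise level. The prediction is exact throughout this family if and only if $\mu\ge(3+\sqrt{13})/2$. For smaller $\mu$ it fails in a phase with one-step replica symmetry breaking, which we locate and solve. For purely quadratic encryption we prove the noise threshold $\mu-\frac12$ and the critical exponent $3/4$.

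## 1 Introduction

We study a reconstruction problem posed by Fyodorov [1]. A signal $\mathbf s$ on the unit sphere $\mathbb S\subset\mathbb R^N$ is encrypted as $\mathbf V(\mathbf s)\in\mathbb R^M$. The components of $\mathbf V$ are independent centred Gaussian fields with
$$\mathbb E\,V_k(\mathbf x)V_k(\mathbf x')=\Phi\big((\mathbf x,\mathbf x')\big),\qquad \Phi(u)=\sum_{l\ge1}c_lu^l,\quad c_l\ge0 .$$
We assume $\Phi\not\equiv0$ and $\sum_l l^jc_l<\infty$ for all $j$, which is the smoothness assumed in [1]. The signal strength of [1] has been set to one by rescaling.

The recipient knows $\mathbf V$ and observes $\mathbf z=\mathbf V(\mathbf s)+\mathbf b$. The estimator $\hat{\mathbf x}$ is any minimizer of $|\mathbf z-\mathbf V(\mathbf x)|^2$ over $\mathbb S$, and its quality is $p_N=(\hat{\mathbf x},\mathbf s)$. We let $N\to\infty$ with $M/N\to\mu$. The noise need not be Gaussian: we only assume that it is independent of $\mathbf V$ and that $|\mathbf b|^2/M\to\gamma$ in probability.

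Proposition 1 of [1] describes the limit of $p_N$ by a min-max problem. Proposition 2 of [1] states that this problem is solved by a replica symmetric (RS) Ansatz or by a full replica symmetry breaking (FRSB) Ansatz. No admissible one-step solution was found there. Both propositions rest on the replica trick. Later physics work treated the linear case [2], the model without a signal [3], and the Bayesian estimator [4].

The closest rigorous work is that of Montanari and Subag [5, 6], on the model without a signal. They bound the minimal cost and determine the cost reached by Lipschitz algorithms. The two agree in a replica symmetric regime, but not in general. Exact free energy formulas have recently been proved for perceptrons [7, 8] (see also [9]) and for non-convex multi-species spherical models [10]. These concern constraints built from linear forms, or Gaussian Hamiltonians. We know of no earlier rigorous determination of $\lim p_N$ under broken replica symmetry.

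### 1.1 Main results

For $p\in[-1,1]$ put $\xi_p(q)=\gamma+\Phi(1)-2\Phi(p)+\Phi(q)$. Let $v\ge0$, and let $w\ge0$ be a non-decreasing, right-continuous, integrable function on $[p^2,1)$. Define
$$L(q)=v+\int_q^1w,\qquad K(q)=1+v\Phi'(1)+\int_q^1w\Phi',\tag{1}$$
$$\mathcal E_p[v,w]=\frac{\mu\,\xi_p(p^2)}{K(p^2)}+\int_{p^2}^1\Big(\frac{\mu\Phi'}{K}-\frac1L\Big)dq,\qquad e(p)=\sup_{v,w}\mathcal E_p[v,w].\tag{2}$$
This is the functional of [1]. Its parameter $Q$ is $1-q_0$, where $q_0$ is the point up to which $w$ vanishes. Let $\mathcal M$ be the set of minimizers of $e$ on $[-1,1]$.

**Theorem 1.** *For every $\Phi$, $\mu>0$ and $\gamma\ge0$, the function $e$ is continuous and*
$$\sup_{|p|\le1}\Big|\frac1N\min_{\mathbf x\in\mathbb S:\,(\mathbf x,\mathbf s)=p}|\mathbf z-\mathbf V(\mathbf x)|^2-e(p)\Big|\to0\quad\text{in probability.}$$
*In particular $\operatorname{dist}(p_N,\mathcal M)\to0$ in probability.*

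The remaining results assume $\mu>1$ and $\gamma>0$. For $0<p<1$ and $p^2\le q\le1$ put
$$r(p)=\frac{\mu\Phi'(p)}p,\qquad \Psi(p,q)=q-p^2-\frac{\mu\,\Phi'(q)\,\xi_p(q)}{r(p)^2}.$$
The function $\Psi$ is concave in $q$, strictly so unless $\Phi$ is linear. The RS equation of [1] and its stability condition read $\Psi(p,1)=0\le\partial_q\Psi(p,1)$. The FRSB equations read $\Psi=\partial_q\Psi=0$ at $q=1-Q$. Together they say that
$$\max_{p^2\le q\le1}\Psi(p,q)=0.\tag{3}$$
Let $p_F$ be the largest solution of (3) in $(0,1)$, with $p_F=0$ if there is none. Since $\Psi<0$ near $p=1$, the maximum in (3) is negative for all $p>p_F$.

**Theorem 2.** *We have $\mathcal M\subset(-1,1)$. The set $\mathcal M$ is symmetric if $\Phi$ is even, and lies in $[0,1)$ otherwise. Moreover:*

1. *Every positive $p\in\mathcal M$ satisfies $p\le p_F$ and $\mu\Phi'(p)>p\,\Phi(1)$.*
2. *If $\Phi'(0)>0$, then $0\notin\mathcal M$. If $\Phi'(0)=0$ and $\gamma\ge\mu\Phi'(1)$, then $\mathcal M=\{0\}$.*
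3. *For small $\gamma$, the only non-negative minimizer is $p_F$, and it is replica symmetric ($w\equiv0$).*
4. *Let $\Phi(u)=\varepsilon u+u^3$ and fix $\gamma\ge3\mu$. There is $c>0$ such that, for small $\varepsilon$, $\mathcal M\subset(0,2\mu\varepsilon)$, whereas every solution of (3) exceeds $c\,\varepsilon^{3/4}$.*

For $\Phi(u)=u^d$ with $d\ge3$, part 1 shows that a non-zero overlap exceeds $(\mu d)^{-1/(d-2)}$. Reconstruction is therefore lost by a jump. For general $\Phi$ and intermediate noise we do not determine how many points $\mathcal M$ contains. For the family analysed in [1] the answer is complete.

#### 1.1.1 Results for the linear-quadratic family

After rescaling $\mathbf z$, this family is
$$\Phi(u)=(1-\kappa)u+\tfrac12\kappa u^2,\qquad0\le\kappa\le1 .$$
The nonlinearity parameter of [1] is $\kappa/(1-\kappa)$, and $r(p)=\mu(\kappa+(1-\kappa)/p)\ge\mu$.

The correction to (3) involves one function of two variables. For $r\ge\mu$ and $0\le t<1$ put
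$$s=\frac{1+t}{2r},\qquad\epsilon=\frac{1-t}{1+t},\qquad J_\epsilon(b)=\frac b2\Big(1-\epsilon+\frac{1+\epsilon}{1-b}\Big)+\log(1-b).$$
The equation
$$J_0(a)=\mu J_\epsilon(sa)\tag{4}$$
has exactly one root $a\in(0,1)$ (Appendix B). With this root, define
$$\Sigma(r,t)=\frac{\mu s}{r(1-sa)}-\frac{\mu t^2}{r^2}-\frac a{1-a},\qquad\Sigma_+=\max(\Sigma,0).\tag{5}$$
Finally put $\gamma_c=\mu-\frac12$ and $\mu_*=(3+\sqrt{13})/2$.

**Theorem 3.** *For every linear-quadratic encryption, $|p_N|$ converges in probability to a constant $p_\infty$. If $\kappa<1$, so does $p_N$. The limit vanishes exactly when $\kappa=1$ and $\gamma\ge\gamma_c$. In all other cases, let $q_F$ be the maximizer in (3) at $p=p_F$.*

1. *If $q_F=1$, then $p_\infty=p_F$ and the optimal $w$ vanishes identically.*
2. *If $q_F<1$, the system*
$$\Psi(p,q)=0,\qquad\partial_q\Psi(p,q)=\Sigma_+\big(r(p),\Phi'(q)\big)\tag{6}$$
*has exactly one solution with $p>0$ and $p^2<q<1$, namely $(p_\infty,q_0)$. If $\Sigma(r(p_F),\Phi'(q_F))\le0$, then $p_\infty=p_F$. Otherwise $p_\infty<p_F$, and the optimal $w$ is constant on $[q_0,1)$: replica symmetry is broken in one step.*
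3. *The identity $p_\infty=p_F$ holds for all $\kappa$ and $\gamma$ if and only if $\mu\ge\mu_*$.*

**Corollary 4.** *Let $\kappa=1$ and $\gamma_{AT}=(\mu-1)^2/\mu$. For $\gamma\le\gamma_{AT}$ we have $p_\infty^2=1-\gamma/(\mu-1)$. For $\gamma_{AT}<\gamma<\gamma_c$ the curve is*
$$p_\infty^2=\frac{q^3}\mu+q\,\Sigma_+(\mu,q),\qquad\gamma=\gamma_c-\frac{q^2}2-\frac{(\mu-q)\,p_\infty^2}q,\qquad0<q<1.\tag{7}$$
*As $\gamma\uparrow\gamma_c$,*
$$p_\infty\sim\mu^{-1/2}\big(\tfrac23(\gamma_c-\gamma)\big)^{3/4}.$$
*If $\mu<\mu_*$, there is $\gamma_G\in(\gamma_{AT},\gamma_c)$ such that $p_\infty<p_F$ exactly for $\gamma_{AT}<\gamma<\gamma_G$.*

In particular, the closed formula given in [1] for $\mu=2$ is not exact just above $\gamma_{AT}$. The reason is that the function $w$ supplied by the FRSB equations is decreasing there, and so is not admissible. The resulting change in $p_\infty$ is numerically very small, unlike the one in Theorem 2(4). Appendix C adds that no estimator succeeds for $\gamma>\gamma_c$, so least squares has the optimal threshold.

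#### 1.1.2 General remarks on the method

Theorem 1 is proved one value of the overlap at a time, as was done for a spiked matrix model in [11]. We use Guerra's interpolation [12], the Aizenman–Sims–Starr scheme [13], and Panchenko's theory of the Ghirlanda–Guerra identities [14]. Interpolation in a Poisson number of constraints also appears in [9], and the estimate of the spherical integral follows [15].

Two observations keep this part short. First, the cost of one more squared field is convex in the overlap distribution. Second, removing a dimension amounts to adding a stiff linear constraint, whose cost is given by the same formula.

The optimality conditions in Section 3 are modelled on those for spherical spin glasses [16, 17], where phases combining continuous and one-step breaking are also known [18]. Here, however, the functional is a difference of convex functionals, and the usual sufficiency argument is unavailable. We classify all maximizers by means of an invariant region for their differential equations. Uniqueness for (6) then comes from a connectedness argument.

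## 2 Statistical mechanics approach to the reconstruction problem

### 2.1 General setting

Let $\xi(q)=\sum_{l\ge0}\xi_lq^l$ have non-negative coefficients, with the same summability as $\Phi$. Let $\mathbf F$ have $M$ independent centred Gaussian components with covariance $\xi((\mathbf x,\mathbf x'))$. Throughout this section, a Stieltjes integral $\int_0 dg$ includes an atom of mass $g(0)$ at $0$. Define $L,K$ by (1) with $\xi'$ in place of $\Phi'$, and put
$$\mathsf e(\xi)=\sup_{v,w}\Big\{\mu\int_0^1\frac{d\xi}K-\int_0^1\frac{dq}L\Big\}.$$

**Proposition 5.** *$N^{-1}\min_{\mathbb S}|\mathbf F|^2\to\mathsf e(\xi)$ in probability.*

Write $\mathbf F(\mathbf x)=\sum_l\sqrt{\xi_l}\,T_l(\mathbf x,\dots,\mathbf x)$, where the $T_l$ are $\mathbb R^M$-valued multilinear maps with independent standard Gaussian entries. By the Sudakov–Fernique inequality, their injective norms satisfy $\mathbb E\|T_l\|\le\sqrt M+l\sqrt N$. These norms have variance at most one. Hence
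$$\Lambda=\sum_l(1+l)^2\sqrt{\xi_l}\,\|T_l\|\quad\text{satisfies}\quad\mathbb E\Lambda^2\le CN,\tag{8}$$
and $\Lambda$ bounds $\mathbf F$ and its first two derivatives on the unit ball. Also $\min|\mathbf F|$ is a $\sqrt{\xi(1)}$-Lipschitz function of the Gaussian entries. It therefore suffices to prove convergence of the mean.

For $\beta\ge2$ let $\mathcal Z=\int_{\mathbb S}e^{-\beta|\mathbf F|^2/2}d\mathbf x$, with normalized measure, and let $f_N=-\frac2{\beta N}\mathbb E\log\mathcal Z$. Integrating over a cap of radius $1/\beta$ around a minimizer gives
$$0\le f_N-\tfrac1N\mathbb E\min|\mathbf F|^2\le C\beta^{-1}\log\beta .\tag{9}$$
Adding one component to $\mathbf F$ changes $\mathbb E\log\mathcal Z$ by at most $\beta\xi(1)/2$, by Jensen's inequality. So we may take the number of components to be Poisson with mean $\mu N$.

### 2.2 The cost of additional constraints

We use three standard facts from [14, Chapters 2–3].

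**(F1) Cascades.** Let $\zeta$ be a finitely supported law on $[0,1]$, with distribution function $m$ and largest atom $\hat q$. Its Ruelle cascade consists of random weights $\pi_\alpha$ on the leaves of a tree. The overlaps $q_{\alpha\alpha'}$ have averaged law $\zeta$, and $q_{\alpha\alpha}=\hat q$.

Let $X_\alpha$ be a fixed function of i.i.d. variables attached to the vertices on the path to $\alpha$. Then $\mathbb E\log\sum\pi_\alpha e^{X_\alpha}$ is obtained by applying $m^{-1}\log\mathbb E\,e^{m(\cdot)}$ level by level, provided the result is finite. Given the root variable, reweighting by $e^{X_\alpha}$ multiplies the unnormalized cascade by a constant, in law and up to relabelling. It thus preserves the averaged law of $q_{\alpha\alpha'}$, and the conditional variance of $\log\sum\pi_\alpha e^{X_\alpha}$ is bounded in terms of $\zeta$ alone.

**(F2) Perturbation.** Let $\eta=N^{3/8}\sum_{j\ge1}2^{-j}u_j\eta_j$. Here the $\eta_j$ are independent Gaussian fields with covariance $(\mathbf x,\mathbf x')^j$, and the $u_j$ are independent and uniform on $[1,2]$. Let $\nu_N$ be random finite measures on $\mathbb S$, independent of $\eta$. Suppose that
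$$\operatorname{Var}\log\int e^\eta d\nu_N=O(N)\quad\text{uniformly over fixed }u\in[0,3]^{\mathbb N}.\tag{10}$$
Then the error in each Ghirlanda–Guerra identity for the Gibbs measure proportional to $e^\eta d\nu_N$ tends to zero on average over $u$.

**(F3) Structure.** A limiting overlap array that satisfies these identities has non-negative entries. Its off-diagonal part is the limit in law of cascade arrays whose overlap laws converge to its own.

The perturbation $\eta$ changes $\mathbb E\log\mathcal Z$ by $O(N^{3/4})$. Below, $\langle\cdot\rangle$ is the perturbed Gibbs average and $R=(\mathbf x^1,\mathbf x^2)$. For a law $\zeta$ on $[0,1]$ with distribution function $m$, a covariance $\chi$ of the same type as $\xi$, and $a>0$, put
$$D_{\chi,a}(\zeta)=\int_0^1\frac{d\chi(q)}{a^{-1}+\int_q^1m\chi'} .$$

**Lemma 6.** *Assume (10), and let $\zeta$ be the law of $R_+$ under $\mathbb E\langle\cdot\rangle$ at fixed $u$. Let $\mathbf f$ consist of a fixed number $n$ of fresh independent fields with covariance $\chi$. Then*
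$$\mathbb E\log\big\langle e^{-a|\mathbf f|^2/2}\big\rangle+\tfrac n2D_{\chi,a}(\zeta)\to0\quad\text{in }L^1(du).$$

Appendix A proves the lemma and checks (10) for the measures used below. We apply the lemma conditionally on the Poisson number of components. It holds along every sequence, so it is uniform over numbers up to $2\mu N$. Larger numbers contribute negligibly.

Appendix A also gives the following formula. Let $g\ge0$ be non-decreasing and absolutely continuous, and let $\mathbf Y_\alpha$ have $n$ independent Gaussian coordinates with covariance $g(q_{\alpha\alpha'})$. For every real $a$ with $1+a\int_0^{\hat q}mg'>0$,
$$\mathbb E\log\sum_\alpha\pi_\alpha e^{-a|\mathbf Y_\alpha|^2/2}=-\frac n2\int_0^{\hat q}\frac{a\,dg(q)}{1+a\int_q^{\hat q}mg'} .\tag{11}$$

### 2.3 Lower bound on the minimal cost

In the supremum defining $\mathsf e(\xi)$ it suffices to take $v>0$ and step functions $w$. Fix such a pair and a large $\beta$. Put $\hat q=1-v/\beta$. Let $\zeta_0$ have distribution function $m_0=w/\beta$ on $[0,\hat q)$ and $m_0=1$ on $[\hat q,1]$. Write $D=D_{\xi,\beta}$ and set
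$$\lambda(q)=\int_q^1m_0,\qquad k(q)=\frac1\beta+\int_q^1m_0\xi',\qquad g(q)=\mu\,\xi'(q)\int_0^q\frac{d\xi}{k^2},\qquad\Gamma(q)=\int_0^qg .$$
The function $g$ is non-negative and non-decreasing, so $\Gamma$ is convex. The tangent inequality for $x\mapsto1/x$ gives, for every $\zeta$,
$$\mu D(\zeta)\ge\mu D(\zeta_0)-\int_0^1(m-m_0)g\,dq=\mu D(\zeta_0)+\int\Gamma\,d(\zeta-\zeta_0).\tag{12}$$

Take the cascade of $\zeta_0$, and fields $\mathbf Y_\alpha\in\mathbb R^N$ with covariance $g(q_{\alpha\alpha'})$. Let $n_\theta$ be Poisson with mean $\theta\mu N$, and define
$$\psi(\theta)=\frac1N\mathbb E\log\sum_\alpha\pi_\alpha\int\exp\Big(-\frac\beta2\sum_{j\le n_\theta}F_j^2+\sqrt{N(1-\theta)}\,(\mathbf x,\mathbf Y_\alpha)+\eta\Big)d\mathbf x .$$
Differentiating the Poisson law and integrating by parts gives
$$\psi'(\theta)=\mu\,\mathbb E\log\langle e^{-\beta f^2/2}\rangle-\tfrac12g(\hat q)+\tfrac12\mathbb E\langle R\,g(q_{\alpha^1\alpha^2})\rangle,$$
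where $f$ is one fresh component. By (F1), $q_{\alpha^1\alpha^2}$ has law $\zeta_0$. By convexity, $Rg(q)\le\Gamma(R_+)-\Gamma(q)+qg(q)$. After applying Lemma 6 and (12), the terms containing $\Gamma$ cancel. We obtain, uniformly in $\theta$,
$$2\psi'(\theta)\le-\mu D(\zeta_0)-g(\hat q)+\int qg\,d\zeta_0+o(1).\tag{13}$$

Next we bound $\psi(0)$. Put $\phi(x)=x-1-\log x$. For $b>0$ and a standard Gaussian vector $\mathbf g$,
$$e^{|\mathbf y|^2/2b}=\mathbb E\,e^{(\mathbf g,\mathbf y)/\sqrt b}\ge\mathbb P(|\mathbf g|^2\ge bN)\int e^{\sqrt N(\mathbf x,\mathbf y)}d\mathbf x,$$
because the spherical integral increases with the radius. The probability is at least $e^{-N\phi(b)/2-o(N)}$. Put $\Delta(q)=b-\int_q^{\hat q}m_0g'$ and choose $b$ so that $\Delta(0)\lambda(0)=1$. Then (11), with $a=-1/b$, yields
$$2\psi(0)\le\phi(b)+\int_0^{\hat q}\frac{dg}\Delta+o(1).\tag{14}$$

Integration by parts gives
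$$g(\hat q)-\int qg\,d\zeta_0=\int_0^{\hat q}\lambda\,dg+\hat qb-\int_0^{\hat q}\Delta\,dq .$$
Let $z=\lambda\Delta$, so that $z(0)=1$. Adding (13) and (14), we get
$$2\psi(1)\le-\mu D(\zeta_0)+\int_0^{\hat q}\frac{dq}\lambda+\log(1-\hat q)+\mathcal R+o(1),$$
where
$$\mathcal R=\phi(z(\hat q))-\int_0^{\hat q}(z-1)\Big(\frac{g'}\Delta-\frac1\lambda\Big)dq .$$
Since $z'/z=m_0(g'/\Delta-1/\lambda)$, the integrand vanishes where $m_0=0$ and equals $(\phi\circ z)'/m_0$ elsewhere. Now $\phi\circ z$ is non-negative and vanishes where $m_0=0$, while $1/m_0\ge1$ is non-increasing. Summation by parts therefore gives $\mathcal R\le0$. Thus
$$\liminf_Nf_N\ge\mu\int_0^1\frac{d\xi}{\beta k}-\int_0^{\hat q}\frac{dq}{\beta\lambda}.$$
As $\beta\to\infty$, we have $\beta k\to K$ and $\beta\lambda\to L$ on $[0,1)$. Moreover $\beta k\ge1$, and $\beta\lambda\ge v$ on $[0,\hat q]$. Dominated convergence and (9) give $\liminf N^{-1}\mathbb E\min|\mathbf F|^2\ge\mathsf e(\xi)$.

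### 2.4 Upper bound on the minimal cost

Let $\varphi(N,n)$ be the mean logarithm of the perturbed partition function in dimension $N$ with $n\le2\mu N$ components. In this subsection $C$ does not depend on $\beta$.

Work in dimension $N+1$. Take an independent standard Gaussian vector $\mathbf g$, and consider the slice $(\mathbf x,\mathbf g)=\tau|\mathbf g|$. After rescaling, this slice carries an $N$-dimensional model with covariance $\xi(\tau^2+(1-\tau^2)q)$. This covariance agrees with $\xi$ at $q=1$ and differs from it by at most $2\xi'(1)\tau^2$.

Interpolate between the two covariances. The derivative of the mean logarithm is at most $\beta^2\xi'(1)\tau^2\,\mathbb E\langle|\mathbf F|^2\rangle$ in modulus. Also $\mathbb E\langle|\mathbf F|^2\rangle\le n\xi(1)$, since the Gibbs weight decreases with $|\mathbf F|^2$. The covariances of the two perturbations differ by $O(N^{3/4}\tau^2+N^{-1/4})$. Hence the normalized partition function $\mathcal Z^\tau$ of the slice satisfies
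$$\mathbb E[\log\mathcal Z^\tau\mid\mathbf g]\ge\varphi(N,n)-C\beta^2N\tau^2-o(1).$$

Put $a=\beta^2$. Disintegrating in $\tau$, we have
$$\mathcal Z\,\big\langle e^{-a(\mathbf g,\mathbf x)^2/2}\big\rangle=c(\mathbf g)\int\mathcal Z^\tau\,P_{\mathbf g}(d\tau),\qquad c(\mathbf g)=\int e^{-a(\mathbf g,\mathbf x)^2/2}d\mathbf x .$$
Here $P_{\mathbf g}$ is the probability measure with density proportional to $e^{-a|\mathbf g|^2\tau^2/2}(1-\tau^2)^{(N-2)/2}$ on $[-1,1]$. The second factor decreases in $|\tau|$, so $\int\tau^2dP_{\mathbf g}\le1/(a|\mathbf g|^2)$. Also $\mathbb E\log c(\mathbf g)\to-\frac12\log(1+a)$. Apply Jensen's inequality on the right and Lemma 6, with $\chi(q)=q$, on the left:
$$\varphi(N+1,n)-\varphi(N,n)\ge\tfrac12\mathbb E_uD_{\mathrm{id},a}(\zeta)-C\log\beta-o(1).$$
Lemma 6, applied to the same Gibbs measure, also gives
$$\varphi(N+1,n+n')-\varphi(N+1,n)=-\tfrac{n'}2\mathbb E_uD_{\xi,\beta}(\zeta)+o(1).$$

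For any $\zeta$, take $v=1/\beta$ and $w=\beta m$. Then
$$D_{\mathrm{id},a}(\zeta)=\beta\int_0^1\frac{dq}L,\qquad D_{\xi,\beta}(\zeta)\le\beta\int_0^1\frac{d\xi}K+\xi(1)\xi'(1).$$
Now average over independent Poisson variables $n,n'$ with means $\mu N$ and $\mu$. The increment of the Poissonized $\mathbb E\log\mathcal Z$ from $N$ to $N+1$ is at least $-\frac\beta2\mathsf e(\xi)-C\log\beta-o(1)$. Summing the increments gives $\limsup f_N\le\mathsf e(\xi)+C\beta^{-1}\log\beta$. With (9), this proves Proposition 5. ∎

### 2.5 Proof of Theorem 1

The law of $\mathbf V$ is invariant under rotations of $\mathbb R^M$. We may therefore take $\mathbf b=|\mathbf b|\,\mathbf g/|\mathbf g|$, with $\mathbf g$ an independent standard Gaussian vector. Replacing $\mathbf b$ by $\sqrt\gamma\,\mathbf g$ then changes all residuals by $o(\sqrt N)$ in probability.

For $|p|<1$, write $\mathbf x=p\mathbf s+\sqrt{1-p^2}\,\mathbf y$ with $\mathbf y\perp\mathbf s$. The components of $\mathbf z-\mathbf V(\mathbf x)$ are independent, with covariance $\xi_p(p^2+(1-p^2)(\mathbf y,\mathbf y'))$. This is a power series with non-negative coefficients, and its constant term is $\gamma+\sum c_l(1-p^l)^2$. Proposition 5 and the substitution $q=p^2+(1-p^2)u$ give convergence to $e(p)$. The cases $p=\pm1$ follow from the law of large numbers.

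By (8), the function $\theta\mapsto N^{-1}|\mathbf z-\mathbf V(\mathbf s\cos\theta+\mathbf y\sin\theta)|^2$ has its first two derivatives bounded by a tight random constant, uniformly in $\mathbf y$. Its minimum over $\mathbf y$ is thus Lipschitz and semiconcave in $\theta$, with that constant. This gives uniform convergence. ∎

The proof shows two more things that we need. The function $e$ is locally semiconcave on $(-1,1)$. By coupling the fields and using (8), it is also jointly continuous in $(p,\gamma)$, and in $(p,\gamma,\kappa)$ for the linear-quadratic family.

## 3 Analysis of the variational problem

### 3.1 Stationarity conditions

Let $\mu>1$ and $0\le p<1$. Given $(v,w)$, put
$$A(q)=\int_{p^2}^q\frac{du}{L^2},\qquad B(q)=\frac{\mu\xi_p(p^2)}{K(p^2)^2}+\mu\int_{p^2}^q\frac{\Phi'}{K^2}\,du,\qquad G(q)=\int_q^1(\Phi'B-A)\,du .$$
Then
$$G'=A-\Phi'B,\qquad G''=L^{-2}-\Phi''B-\mu\Phi'^2K^{-2}.\tag{15}$$
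The measure $dw$ includes an atom $w(p^2)$ at $p^2$. Let $q_0$ be the smallest point of its support, with $q_0=1$ if $w\equiv0$. Write $L_0=L(p^2)$ and $K_0=K(p^2)$.

**Lemma 7.** *For $\gamma\ge0$ we have $e(p)>0$, and the supremum in (2) is attained. Every maximizer has $v>0$, $G\ge0$, $G(1)=G'(1)=0$, and $G=0$ on the support of $dw$. If $\gamma>0$ and $\Phi'(p^2)>0$, then $q_0>p^2$ and $G'(q_0)=0\le G''(q_0)$.*

*Proof.* For $v=1$ and a large constant $w$,
$$\mathcal E_p\ge\frac1w\Big(\mu\log\frac{K_0}{K(1)}-\log\frac{L_0}{L(1)}\Big)=\frac{(\mu-1)\log w+O(1)}w>0 .$$

The admissible $L$ are the non-negative, non-increasing, concave continuous functions, and $K=1+\Phi'L+\int_q^1\Phi''L$. Since $L(q)\ge(1-q)L_0$, any sequence with $L_0\to\infty$ has $\limsup\mathcal E_p\le0$. Maximizing sequences are therefore bounded. Helly's theorem and Fatou's lemma produce a maximizer.

Increasing $v$ gives $A(1)\le\Phi'(1)B(1)<\infty$, that is, $G'(1)\le0$. Adding a small multiple of $\mathbf 1_{[q,1)}$ to $w$ gives $G(q)\ge0$. Multiplying $(v,w)$ by a constant close to one gives $vG'(1)-\int G\,dw=0$. Both terms are non-positive, so both vanish.

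Suppose $v=0$. Then $A(1)<\infty$ forces $w$ to be unbounded, so zeros of $G$, and hence of $G'$, accumulate at $1$. But (15) gives $G''\to\infty$ there, a contradiction. So $v>0$ and $G'(1)=0$.

Under the last hypotheses $G'(p^2)<0$, so $G(p^2)>0$ and $q_0>p^2$. The conditions at $q_0$ follow from $G\ge0$. ∎

From now on $\gamma>0$. Extend a maximizer $w$ by zero to the left. For $p'^2\le q_0$,
$$\mathcal E_{p'}[v,w]=\mathrm{const}+\frac{p'^2}{L_0}-\frac{2\mu\Phi(p')}{K_0}.\tag{16}$$

**Lemma 8.** *Let $p\in\mathcal M\cap[0,1)$ with $\Phi'(p^2)>0$. Then $p>0$. Every maximizer satisfies $K_0/L_0=r(p)$ and $L_0^2G'=\Psi(p,\cdot)$ on $[p^2,q_0]$. In particular,*
$$\Psi(p,q_0)=0\le\partial_q\Psi(p,q_0).\tag{17}$$
*If also $r(p)^2>\mu\Phi'(1)^2$ and $q_0<1$, then $\Psi(p,1)<0$.*

*Proof.* By semiconcavity and minimality, $\mathcal E_{p'}[v,w]\le e(p')\le e(p)+C(p'-p)^2$ near $p$, with equality at $p'=p$. So (16) is stationary at $p$, which means $p/L_0=\mu\Phi'(p)/K_0$. This excludes $p=0$ and gives $K_0/L_0=r(p)=:r$. The formula for $G'$ follows because $L$ and $K$ are constant on $[p^2,q_0]$.

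For the last claim, $(K-rL)'=w(r-\Phi')\ge0$, so $K\ge rL$. Hence $K^{-2}-K_0^{-2}\le r^{-2}(L^{-2}-L_0^{-2})$, and
$$G'(1)-\frac{\Psi(p,1)}{L_0^2}\ge\Big(1-\frac{\mu\Phi'(1)^2}{r^2}\Big)\int_{p^2}^1(L^{-2}-L_0^{-2})\,dq>0 .$$
Since $G'(1)=0$, the claim follows. ∎

### 3.2 General encryptions: proof of Theorem 2

For $p>0$ we have $\xi_{-p}\ge\xi_p$, strictly unless $\Phi$ is even. Evaluating $\mathcal E_{-p}$ at a maximizer for $p$ gives the assertions about signs.

Using $L\le L_0$, $K\ge1$ and $K_0\ge1+\Phi'(p^2)L_0$, and then optimizing over $L_0$, we find as $p\uparrow1$
$$e(p)\le\Big(\sqrt{\mu\xi_p(p^2)}-\sqrt{(1-p^2)\Phi'(p^2)}\Big)_+^2+O(1-p)<\mu\gamma=e(1).$$
Thus $\pm1\notin\mathcal M$.

*Part 1.* The bound $p\le p_F$ follows from (17). Since $w$ and $\Phi'$ are non-decreasing, Chebyshev's integral inequality gives
$$K_0>L_0\,\frac{\Phi(1)-\Phi(p^2)}{1-p^2}\ge L_0\Phi(1).$$
Hence $r(p)>\Phi(1)$.

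*Part 2.* The first claim is contained in Lemma 8. If $\Phi'(0)=0$, then $\Phi'(q)/q$ is non-decreasing. By Cauchy–Schwarz, $\Phi'(p)^2\le\Phi'(1)\Phi'(p^2)$. So for $0<p\le1$, the inequality $\Psi(p,q)\ge0$ implies
$$\gamma\le\xi_p(q)<\frac{r(p)^2}\mu\,\frac q{\Phi'(q)}\le\frac{\mu\Phi'(p)^2}{\Phi'(p^2)}\le\mu\Phi'(1).\tag{18}$$
Hence $p_F=0$ when $\gamma\ge\mu\Phi'(1)$.

*Part 3.* At $\gamma=0$ we have $e(1)=0<e(p)$ for $0\le p<1$. So the non-negative minimizers tend to $1$ as $\gamma\to0$. As $(p,\gamma)\to(1,0)$,
$$r(p)\to\mu\Phi'(1),\qquad\partial_q\Psi\to1-1/\mu>0,\qquad\partial_p\Psi(p,1)\to-2+2/\mu<0,$$
the second limit being uniform in $q$. If $q_0<1$, then (17) gives $\Psi(p,1)>0$, contrary to Lemma 8. So $q_0=1$, and $p$ is the unique root of $\Psi(\cdot,1)$ near $1$. This root is $p_F$.

*Part 4.* By (18) for $\Phi=u^3$ and compactness, $p_F\to0$ as $\varepsilon\to0$. Part 1 gives $p<\mu(\varepsilon+3p^2)$ for $p\in\mathcal M$, and hence $p<2\mu\varepsilon$. On the other hand, if $p\le c\varepsilon^{3/4}$ then $r(p)\ge\mu\varepsilon^{1/4}/c$. For small $c$ this gives
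$$\Psi(p,\sqrt\varepsilon)\ge\sqrt\varepsilon-p^2-Cc^2\sqrt\varepsilon>0,$$
so $p$ does not solve (3). ∎

### 3.3 Replica symmetry breaking for the linear-quadratic family

Let $0<\kappa\le1$. We use $t=\Phi'(q)$ as the variable, and put $\omega=w/\kappa$ and $H=\kappa^2\,dG/dt$. In this subsection primes on $L,K,H$ denote derivatives in $t$. We have $L'=-\omega$, $K'=-\omega t$ and $H'=d^2G/dq^2$. By (15), almost everywhere,
$$H''=\frac{2\omega}{L^3}-\frac{3\mu t}{K^2}-\frac{2\mu\omega t^3}{K^3}.\tag{19}$$

Put
$$W(r,t)=\frac{3\mu tr}{2(r^3-\mu t^3)},\qquad P(y)=2-9\mu y^2+8\mu y^3-\mu^2y^6 .$$
Then $H''=0$ exactly when $\omega/L=W(K/L,t)$. The polynomial $P$ is strictly decreasing for $y>0$, because $P'=-6\mu y(3-4y+\mu y^4)$ and $3-4y+y^4\ge0$. Moreover,
$$\mu^4P(1/\mu)=(\mu-1)(2\mu-1)(\mu^2-3\mu-1).\tag{20}$$

The following properties of $\Sigma$ are proved in Appendix B.

**Lemma 9.** *The function $\Sigma$ is smooth for $r\ge\mu$ and $0\le t<1$.*

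1. *Suppose $\omega$ is a positive constant on $[t,1)$, $L(1)>0$, and $r=K(t)/L(t)\ge\mu$. If $H$ satisfies (19) and $H(t)=H(1)=\int_t^1H=0$, then $L(t)^2H'(t)=\Sigma(r,t)$.*
2. *At every zero of $\Sigma$ with $t>0$,*
$$\partial_r\Sigma<0,\qquad\partial_t\Sigma>0,\qquad\partial_t\Sigma+(r-t)W\,\partial_r\Sigma>0 .$$
*In particular, for $t>0$, positivity of $\Sigma$ persists when $r$ decreases or $t$ increases.*
3. *$\Sigma(\mu,0)<0$. If $P(1/r)\ne0$, then $\Sigma(r,t)$ has the sign of $-P(1/r)$ for $t$ close to $1$.*

The next lemma is the main step.

**Lemma 10.** *Let $0<p<1$, and take a maximizer of $\mathcal E_p$ with $q_0<1$ and $r_0:=K_0/L_0\ge\mu$. Put $t_0=\Phi'(q_0)$. Then*
$$L_0^2H'(t_0)=\Sigma_+(r_0,t_0).$$
*If this number is positive, $w$ is constant on $[q_0,1)$.*

*Proof.* On $(t_0,1)$ we have $\omega>0$. The ratio $\rho=K/L$ satisfies $\rho'=(\rho-t)\omega/L$, so $\rho\ge r_0>1$.

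*Step 1: an invariant region.* Put
$$y=\frac{tL}K\in(0,1),\qquad z=\frac L{\omega t},\qquad h=\frac{L^3H''}\omega=2-2\mu y^3-3\mu y^2z,$$
$$k=z(1+z)-2(y+z)(y+z-1).$$
Let a dot denote $t\,d/dt$. Where $\omega$ is constant,
$$\dot y=\frac{y(y+z-1)}z,\qquad\dot z=-1-z,\qquad\dot h=\frac{3\mu y^2}z\,k .\tag{21}$$
An increase of $\omega$ lowers $z$, and so contributes a non-negative measure to $dh$. Thus $h$ is strictly increasing on any interval where $k>0$.

At a zero of $k$ we have $\dot y=y(1+z)/(2(y+z))$, and (21) gives
$$\dot k=\frac{(1+z)z^2}{y+z}>0.\tag{22}$$
For fixed $y\in(0,1)$, the function $k$ is strictly concave in $z$ and positive at $z=0$. So if $k\ge0$, lowering $z$ makes $k$ positive.

We claim that once $k>0$, it stays positive. Otherwise, by right-continuity, there is a first later point $u$ with $k\le0$. By the last observation, $\omega$ is continuous at $u$ and $k(u)=0$. Replace $z(t)$ by the smaller quantity $L(t)/(t\omega(u))$ for $t<u$. The resulting function $k$ is still positive to the left of $u$ and vanishes at $u$. But by (22) it has a positive derivative at $u$. This contradiction proves the claim.

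*Step 2: every gap ends at $1$.* Let $(t_-,t_+)$ be a component of $\{G>0\}$ in $(t_0,1)$. By Lemma 7, $\omega$ is constant on it and $H(t_\pm)=0$. Since $G>0$ inside, $H$ takes a positive value and later a negative one. So $H''$ takes a negative value and later a positive one.

Consequently there is a point of the gap where $h>0$ and $\dot h>0$, and hence $k>0$. By Step 1, $H$ is strictly convex from that point up to $1$. If $t_+<1$, then $H(t_+)=H(1)=0$ would force $H<0$ on $(t_+,1)$. This contradicts $G(t_+)=G(1)=0$.

The zero set of $G$ in $[t_0,1]$ is therefore $[t_0,t_1]\cup\{1\}$ for some $t_1\in[t_0,1]$. If $t_1<1$, Lemma 9(1) gives
$$L(t_1)^2H'(t_1)=\Sigma(\rho(t_1),t_1).\tag{23}$$
If $t_1=t_0$, this proves the lemma, since $H'(t_0)\ge0$.

*Step 3: the case $t_1>t_0$.* Now $H\equiv0$ on $[t_0,t_1]$. So $H'(t_0)=0$, and we must show $\Sigma(r_0,t_0)\le0$. On this interval,
$$\rho'=(\rho-t)W(\rho,t).\tag{24}$$
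By Lemma 9(2), positivity of $\Sigma$ persists along solutions of (24). Suppose $\Sigma(r_0,t_0)>0$.

If $t_1<1$, then $\Sigma(\rho(t_1),t_1)>0$. This contradicts (23), because $H'(t_1)=0$.

If $t_1=1$, then $h\equiv0$, so $k\le0$ by Step 1. Eliminating $z$ from $h=0$ gives $k=-2P(y)/(9\mu^2y^4)$. Hence $P(1/\rho(1))\ge0$. Solve (24) from a slightly larger initial value at which $\Sigma$ is still positive. The solution $\tilde\rho$ exists up to $t=1$, and $\tilde\rho(1)>\rho(1)$. Choose $r$ strictly between these two values. By Lemma 9(2), $\Sigma(r,t)>0$ for $t$ near $1$. But $P(1/r)>0$, which contradicts Lemma 9(3). ∎

### 3.4 Proof of Theorem 3 and Corollary 4

Since $r'(p)\le0$ and $r\ge\mu>\Phi'(q)$, we have for $p^2\le q$
$$\partial_p(r^2\Psi)\le-2pr\,(r-\Phi'(q))<0.\tag{25}$$
So (3) has at most one solution.

**Uniqueness of the minimizer.** Suppose that $0\le p_1<p_2$ both lie in $\mathcal M$, and take a maximizer for $p_2$. Expression (16) is a quadratic polynomial in $p'$. It is stationary at $p_2$, and its leading coefficient is $(r(p_2)-\mu\kappa)/K_0$.

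If $\kappa<1$, this coefficient is positive, so $e(p_1)>e(p_2)$, a contradiction. If $\kappa=1$, the polynomial is constant, so the same pair is also a maximizer for $p_1$. The two values of $G'(1)$ then differ by $(p_2^2-p_1^2)(1-1/\mu)L_0^{-2}\ne0$, contrary to Lemma 7.

Thus $\mathcal M\cap[0,1)$ is a single point $p_\infty$, which depends continuously on $(\kappa,\gamma)$. Convergence follows from Theorems 1 and 2.

**Positivity.** If $\kappa<1$, then $p_\infty>0$ by Theorem 2. If $\kappa=1$,
$$\mu\Psi(p,q)=q\big(\gamma_c-\gamma-\tfrac12q^2\big)-p^2(\mu-q).\tag{26}$$
For $\gamma\ge\gamma_c$ this is negative, so $p_\infty=0$.

Let $\gamma<\gamma_c$ and suppose $p_\infty=0$. Take a maximizer for a small $p>0$. From $e(p)\ge e(0)\ge\mathcal E_0[v,w]$ and (16) we get $r_0\ge\mu$. On $[p^2,q_0]$, the function $L_0^2\,dG/dq$ agrees with the concave function
$$\tilde\Psi(q)=q-p^2-\mu q\,\xi_p(q)/r_0^2\ \ge\ \Psi(p,q).$$
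By (26), $\tilde\Psi(p)>0$. Since $\tilde\Psi(q_0)=0\le\tilde\Psi'(q_0)$, it follows that $q_0<p$ and $\tilde\Psi'(q_0)>0$. Lemma 10 gives $\Sigma(r_0,q_0)>0$, and so $\Sigma(\mu,q_0)>0$. For small $p$ this contradicts Lemma 9(3).

**The phases.** Let $p_\infty>0$. If $q_0=1$, then (17) and concavity give $(p_\infty,q_0)=(p_F,q_F)$. If $q_0<1$, then $\Psi(p_\infty,1)<0$ by Lemma 8, and $q_F<1$ by (25). The second case cannot occur for $\kappa=0$, where $\Psi$ increases in $q$. This proves part 1.

When $q_0<1$, Lemmas 8 and 10 show that $(p_\infty,q_0)$ solves (6). There are two cases.

- If $\partial_q\Psi(p_\infty,q_0)=0$, then $(p_\infty,q_0)=(p_F,q_F)$, and $\Sigma\le0$ there.
- If $\partial_q\Psi(p_\infty,q_0)>0$, then $p_\infty<p_F$, and $w$ has one step. By (25), $\Psi(p_\infty,q_F)>0$, so $q_F>q_0$ by concavity. Also $r(p_F)\le r(p_\infty)$. Lemma 9(2) gives $\Sigma(r(p_F),\Phi'(q_F))>0$.

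This proves the criterion in part 2.

**Uniqueness for (6).** Write $t=\Phi'(q)$. Where $\Psi=0$,
$$\partial_q\Psi=\frac{\Phi'(p^2)}t-\frac{\mu t^2}{r^2}.\tag{27}$$
Any solution of (6) therefore satisfies
$$1-\kappa(1-p^2)=\frac{\mu t^3}{r^2}+t\,\Sigma_+(r,t),\qquad(1-\kappa)\Big(\frac1p-1\Big)=\frac r\mu-1 .$$
These relations determine $(\kappa,p)$ from $(r,t)$. Indeed, if $r=\mu$ then $\kappa=1$. If $r>\mu$, the first relation makes $\kappa$ increasing in $p$, and the left side of the second is then strictly decreasing while it is positive. The equation $\Psi=0$ next determines $\gamma$.

So it suffices to show that every $(r,t)\in[\mu,\infty)\times(0,1)$ equals $(r(p_\infty),\Phi'(q_0))$ for some parameters $(\kappa',\gamma')$. Given a solution of (6), those parameters must then be the given ones, and the solution must be $(p_\infty,q_0)$.

Where $p_\infty>0$ and $\kappa'>0$, condition (17) characterizes $q_0$. Hence $q_0$ is continuous in the parameters. By (17) and (27),
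$$\mu\,\Phi'(q_0)^3\le r(p_\infty)^2\,\Phi'(p_\infty^2).\tag{28}$$

For $r=\mu$, take $\kappa'=1$ and let $\gamma'$ run through $(0,\gamma_c)$. Then $q_0=1$ for small $\gamma'$, and $q_0\to0$ as $\gamma'\uparrow\gamma_c$ by (28). So $q_0$ takes the value $t$.

For $r>\mu$, let $\kappa'\in[\delta,1-\delta]$ with $\delta$ small. Uniformly on this interval, $r(p_\infty)\to\mu$ as $\gamma'\to0$. Also $r(p_\infty)\to\infty$ as $\gamma'\to\infty$, because $\Psi=0$ implies $r(p_\infty)^2\ge\mu\delta\gamma'$. A continuous function on a rectangle that has opposite signs on two opposite sides has a connected set of zeros meeting the other two sides. So a connected subset of $\{r(p_\infty)=r\}$ joins $\kappa'=\delta$ to $\kappa'=1-\delta$.

At the first end, $\Phi'(q_0)\ge1-\delta>t$. At the second, $p_\infty=O(\delta)$, so (28) gives $\Phi'(q_0)=O(\delta^{1/3})<t$. Thus the value $t$ is attained, which completes part 2.

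**The value $\mu_*$ and Corollary 4.** Let $\mu\ge\mu_*$. By (20), $P(1/r)>0$ for all $r>\mu$. Lemma 9(2,3) and continuity then give $\Sigma\le0$ everywhere, so $p_\infty=p_F$.

Now let $\kappa=1$. By (26), $q_F=1$ exactly for $\gamma\le\gamma_{AT}$, and then $p_F^2=1-\gamma/(\mu-1)$. For $\gamma_{AT}<\gamma<\gamma_c$,
$$\gamma=\gamma_c-\tfrac32q_F^2+q_F^3/\mu,\qquad p_F^2=q_F^3/\mu,\tag{29}$$
and $\gamma$ is strictly decreasing in $q_F$. Formula (7) is the system (6), rewritten using (26) and (27). Since $\Sigma(\mu,q)<0$ for small $q$, we have $p_\infty=p_F$ near $\gamma_c$, and (29) gives the $3/4$ law.

If $\mu<\mu_*$, then (20) and Lemma 9(2,3) show that $\{q:\Sigma(\mu,q)>0\}=(q_G,1)$ for some $q_G\in(0,1)$. Let $\gamma_G$ be the value of (29) at $q_G$. Part 2 gives the last assertion of the corollary, and with it the converse in part 3. ∎

## Appendix A: Gaussian cascades and proof of Lemma 6

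For a standard Gaussian variable $X$,
$$\frac1m\log\mathbb E\,e^{-ma(y+\sqrt\delta X)^2/2}=-\frac{ay^2}{2(1+ma\delta)}-\frac{\log(1+ma\delta)}{2m},\tag{30}$$
with the limiting interpretation at $m=0$. Iterating this through (F1) proves (11).

*Proof of Lemma 6.* By (F2), every subsequence has a further subsequence along which the Ghirlanda–Guerra errors vanish for almost every $u$. Fix such a $u$, and pass to a subsequence along which the overlap array converges.

The variable $U=\langle e^{-a|\mathbf f|^2/2}\rangle\in(0,1]$ has moments
$$\mathbb EU^j=\mathbb E\big\langle\det\big(I_j+a\,[\chi((\mathbf x^i,\mathbf x^l))]_{i,l\le j}\big)^{-n/2}\big\rangle .$$
These are averages of bounded continuous functions of the array. Also $0\le-\log U\le\frac a2\langle|\mathbf f|^2\rangle$, so $\mathbb E\log^2U$ is bounded. Hence $\mathbb E\log U$ is a continuous functional of the law of the array.

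By (F3), it suffices to evaluate this functional for a cascade, keeping the diagonal entries equal to $\chi(1)$. This adds to $\mathbf Y_\alpha$ an independent Gaussian variable of variance $\chi(1)-\chi(\hat q)$ in each coordinate, averaged inside the logarithm. That is one more step of (30), with $m=1$. The result is $-\frac n2D_{\chi,a}(\zeta)$, which is weakly continuous in $\zeta$. All quantities are bounded, so convergence in $L^1(du)$ follows. ∎

*Verification of (10).* Apply the Efron–Stein inequality to the following independent blocks: the components $F_j$, the perturbation, and the cascade with its fields.

- Removing $F_j$ changes the logarithm by at most $\frac\beta2\langle F_j^2\rangle$, where the average is taken without $F_j$. This has a bounded second moment.
- The perturbation contributes $O(N^{3/4})$, by the Gaussian Poincaré inequality.
- The root field of $\mathbf Y$ contributes $O(N)$, by the same inequality. The rest of the cascade contributes $O(1)$, by (F1).

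The total is $O(N)$.

## Appendix B: Proof of Lemma 9

**The root.** We have $J_0(a)=\sum_{l\ge3}(\frac12-\frac1l)a^l$ and $J_\epsilon(b)=J_0(b)+\frac{\epsilon b^2}{2(1-b)}$. So (4) is equivalent to
$$(1-sa)\sum_{l\ge3}\Big(\frac12-\frac1l\Big)(1-\mu s^l)\,a^{l-2}=\frac{\mu\epsilon s^2}2.\tag{31}$$
Since $s<1/\mu$, the coefficients in the sum are positive and increasing. The left side is thus a power series in $a$ with positive coefficients, and it increases from $0$ to $\infty$ on $(0,1)$. The root is therefore unique, simple and smooth.

At fixed $t$, the root has a positive derivative in $s$, because the left side of (31) decreases in $s$ and the right side increases. So $b=sa$ has a negative derivative in $r$.

**Part 1.** By scaling, assume $L(t)=1$. Put $a=\omega(1-t)\in(0,1)$. For $u\in[t,1]$,
$$L(u)=1-\omega(u-t),\qquad K(u)=r-\tfrac12\omega(u^2-t^2),$$
so $L(1)=1-a$ and $K(1)=r(1-b)$. The function $f(u)=1/L-\mu u/K$ satisfies $f''=\omega H''$. Since $H$ vanishes at both ends, $\omega H$ is $f$ minus its chord. Direct integration and differentiation give
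$$\omega^2\int_t^1H=\mu J_\epsilon(b)-J_0(a),\qquad H'(t)=\frac{\mu s}{r(1-b)}-\frac{\mu t^2}{r^2}-\frac a{1-a}.\tag{32}$$
This proves part 1. For later use, note that
$$a^2\Sigma=\mu I_\epsilon(b)-I_0(a),\qquad I_\epsilon(b)=b^2\Big(\frac{1+\epsilon}{1-b}-(1-\epsilon)^2\Big).$$

**Part 2: the derivative in $r$.** Fix $\epsilon\in(0,1)$ and put $u=b/(1-b)$. Differentiation gives
$$J_\epsilon'=\tfrac12u\big((1+\epsilon)u+2\epsilon\big),\qquad I_\epsilon'=(6-4\alpha)J_\epsilon',\qquad\alpha=\frac{(1+\epsilon)u^2+3\epsilon u+\epsilon^2}{(1+u)((1+\epsilon)u+2\epsilon)} .$$
Here $0<\alpha<1$. Similarly $I_0'(a)=(6-4a)J_0'(a)$. Define $a(b)$ for $0<b<1$ by $J_0(a)=\mu J_\epsilon(b)$. Then
$$\frac d{db}\big[\mu I_\epsilon(b)-I_0(a(b))\big]=4\mu J_\epsilon'(b)\,(a(b)-\alpha(b)).\tag{33}$$

We claim that $\varrho=\big(\frac d{db}J_0(\alpha)\big)/J_\epsilon'$ is strictly decreasing. Put
$$x=\frac{(1+\epsilon)u}\epsilon,\qquad j=(1+\epsilon)(2-\epsilon),\qquad c=(1+\epsilon)(1-\epsilon)^3 .$$
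Substitution gives
$$\varrho=\frac{(x^2+3x+1+\epsilon)^2}{x(x+2)^3}\Big(1+\frac c{(x+j)^2}\Big),$$
$$\frac12\frac{d\log\varrho}{dx}=\frac{(1-2\epsilon)x-1-\epsilon}{x(x+2)(x^2+3x+1+\epsilon)}-\frac c{(x+j)((x+j)^2+c)} .$$
We have $1-2\epsilon\le c\le1$, $(1+\epsilon)/c\ge1+3\epsilon$ and $j\le2+\epsilon$. So the first numerator is at most $c(x-1-3\epsilon)$, and the derivative is negative for $x\le1+3\epsilon$. For larger $x$, it is negative because
$$(x-1-3\epsilon)(x+2+\epsilon)\big((x+2+\epsilon)^2+1\big)\le(x-1)(x+2)(x^2+4x+5)<x(x+2)(x^2+3x+1).$$
The first inequality holds since its left side decreases in $\epsilon$. This proves the claim.

As $J_0(\alpha(0))>0=J_\epsilon(0)$, the ratio $J_0(\alpha)/J_\epsilon$ is also strictly decreasing. The sign of (33) is that of $\mu-J_0(\alpha)/J_\epsilon$. It can therefore change only once, from negative to positive. The bracket in (33) vanishes at $b=0$, so its derivative is positive at any later zero. Since $b$ decreases with $r$, we get $\partial_r\Sigma<0$ at zeros of $\Sigma$.

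**Part 2: the other directions.** At a zero of $\Sigma$, consider the rational function $H$ from part 1. It has a zero of order at least two at $t$, and a zero at $1$. It has another zero between them, because $\int_t^1H=0$. The product $LKH$ is a non-zero polynomial of degree at most four. So there are no other zeros, and the one at $t$ is exactly double.

As $u$ decreases to the negative root of $K$, $H(u)\to+\infty$. Hence $H''(t)>0$. By (19), this means $\omega>W(r,t)$.

Now restrict the same $L$ and $K$ to $[t+\delta,1]$. The chord changes by $O(\delta^2)$, so (4) holds for the new data up to an error $O(\delta^2)$. The root is simple, so (32) gives
$$\Sigma\Big(\frac{K(t+\delta)}{L(t+\delta)},\,t+\delta\Big)=\delta H''(t)+O(\delta^2).$$
Therefore $\partial_t\Sigma+(r-t)\,\omega\,\partial_r\Sigma>0$. Since $\partial_r\Sigma<0$, we may replace $\omega$ by $W$ or by $0$. This completes part 2.

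**Part 3.** At $t=0$ and $r=\mu$ we have $\epsilon=1$ and $s=1/(2\mu)$. If $\Sigma\ge0$, then (5) gives $a\le2\mu s^2<\frac12$. Hence
$$I_0(a)>4J_0(a)=4\mu J_1(b)\ge\mu I_1(b),$$
which says $\Sigma<0$, a contradiction.

As $t\to1$, we have $s\to1/r$, $\epsilon\to0$ and $a\to0$. From (31) and (5),
$$\mu s^2\epsilon=\tfrac13(1-\mu s^3)a+\Big[\tfrac12(1-\mu s^4)-\tfrac s3(1-\mu s^3)\Big]a^2+O(a^3),$$
$$\Sigma=\mu s^2(3\epsilon+\epsilon sa-\epsilon^2)-(1-\mu s^3)a-(1-\mu s^4)a^2+O(a^3).$$
Substituting the first expansion into the second gives
$$\Sigma=-\frac{P(s)}{18\mu s^2}\,a^2+O(a^3).$$
This proves part 3. ∎

## Appendix C: Optimality of the quadratic threshold

**Proposition 11.** *Let $\Phi(u)=u^2/2$, let $\mathbf s$ be uniform on $\mathbb S$, and let the noise entries be independent $\mathcal N(0,\gamma)$ with $\gamma>\gamma_c$. Then $\mathbb E(\hat{\mathbf x},\mathbf s)^2\to0$ for every $\mathbb S$-valued estimator $\hat{\mathbf x}(\mathbf z,\mathbf V)$.*

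*Proof.* We use the standard second moment argument; see [19]. Under $\mathbb P_0$, let $\mathbf z$ be independent of $\mathbf V$, with independent $\mathcal N(0,\gamma+\frac12)$ entries. Let $\ell_{\mathbf s}$ be the likelihood ratio for the signal $\mathbf s$. Put $\vartheta=1/(2\gamma+1)$ and $R=(\mathbf s,\mathbf s')$. Mehler's formula gives
$$\mathbb E_0\,\ell_{\mathbf s}\ell_{\mathbf s'}=(1-\vartheta R^2)^{-M}\le(1-R^2)^{-\vartheta M}.$$
By Cauchy–Schwarz,
$$\big(\mathbb E(\hat{\mathbf x},\mathbf s)^2\big)^2\le\mathbb E_0\Big\|\int\ell_{\mathbf s}\,\mathbf s\mathbf s^{T}d\mathbf s\Big\|_{\mathrm F}^2\le C\sqrt N\int_{-1}^1R^2(1-R^2)^{(N-3)/2-\vartheta M}\,dR .$$
The right side is $O(1/N)$, because $\mu\vartheta<\frac12$. ∎
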